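# A short proof of the tail dependence theorem for scale-aware spatial extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random scale mixture of Shi, Zhang, Risser and Shaby is asymptotically independent at long range and can belong to either dependence class at short range. Their main theorem describes the tail dependence coefficients $\chi$ and $\eta$ in six regimes. We give a short, elementary proof covering all six. The bounds on $\eta$ follow from Markov's inequality in one direction and from explicit events in the other, and $\chi$ follows from dominated convergence. The argument also corrects the statement in two places. The product formula given for $\chi$ is in general only a lower bound, and we supply the exact value. The bounds in the mixed regime need the Gaussian assumption that the original proof uses implicitly.

*Keywords:* Asymptotic dependence, Markov's inequality, Scale mixture, Spatial extremes

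## 1 Introduction

Risk assessment over a large region depends on how often extremes occur together, both at neighboring sites and at distant ones. Shi, Zhang, Risser and Shaby (2024), henceforth SZRS, introduced a model in which the answer changes with distance and with location, and described its joint tail in their Theorem 3. In this paper, we prove that theorem, with the corrections it needs, by checking that a few moments are finite and that a few events are not too rare.

Let $X_i$ and $X_j$ be the values of a process at two sites, with continuous distributions. For $l\in\{i,j\}$ and $t>1$, choose $x_l=x_l(t)$ with $\Pr(X_l>x_l)=1/t$, and put $p(t)=\Pr(X_i>x_i,X_j>x_j)$. The two usual summaries of the joint tail are

$$\chi_{ij}=\lim_{t\to\infty}t\,p(t),\qquad \frac1{\eta_{ij}}=\lim_{t\to\infty}\frac{-\log p(t)}{\log t}.\tag{1}$$

The pair is asymptotically dependent (AD) if $\chi_{ij}>0$ and asymptotically independent (AI) if $\chi_{ij}=0$. Like the proof in SZRS, we treat $\eta_{ij}$ as a logarithmic rate. To avoid presupposing that the limit exists, we write $1/\eta_{ij}\ge r$ for $p(t)\le t^{-r+o(1)}$, and $1/\eta_{ij}\le r$ for $p(t)\ge t^{-r+o(1)}$. Our bounds therefore apply to the coefficient of Ledford and Tawn (1996) whenever it is defined.

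Huser and Wadsworth (2019) obtain both dependence classes by multiplying an AI process by one heavy-tailed variable, and Engelke et al. (2019) give a general theory of such products. Hazra et al. (2021) let the scale vary in space through compactly supported kernels. SZRS also let its exponent vary, so that two sites have different scales raised to different powers.

The proof in SZRS reduces this situation to that of a single scale. It uses the angular measure of linear combinations of regularly varying variables, convolution theorems for tails, and a result of Engelke et al. (2019). In the mixed regime, where the exponents lie on opposite sides of the critical value, it splits an integral into three ranges and applies a series expansion of the stable density and Karamata's theorem. The written argument covers sites that share a kernel. We know of no other proof; the later paper of Shi, Zhang and Shaby (2026) quotes the result.

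We need none of these tools, for two reasons. First, a mixed moment of $(X_i,X_j)$ factorizes into a scale part and a latent part even when the scales and exponents differ, so no reduction is needed. Second, the sharing of a kernel only changes which moments are finite, so short and long ranges can be handled together.

The closest precedent for this method is Theorem 3.1 of Janßen and Drees (2015). They bound joint exceedance probabilities for power products of independent variables, from below by product events and from above by Markov's inequality. Our factors are dependent, and we use a mixed moment bound, which on the logarithmic scale is the classical Chernoff bound. Our calculation of $\chi_{ij}$ combines the familiar single large jump principle with the conditioning argument of Breiman (1965). The answer has the form found by Hazra et al. for their model (see Shi, Zhang and Shaby 2026, Corollary 2). From SZRS we retain the comparison with the larger scale when both exponents are small, and the use of positive Gaussian dependence in the mixed regime.

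## 2 Model

### 2.1 Construction

At the sites $l\in\{i,j\}$, the model is

$$X_l=R_l^{\phi_l}W_l,\qquad R_l=\sum_{k=1}^K w_{kl}S_k,\qquad W_l=g(Z_l).\tag{2}$$

The variables $S_k\sim\text{Stable}(\alpha,1,\gamma_k,\delta)$ are positive, with $0<\alpha<1$, $\gamma_k>0$ and $\delta\ge0$. They are independent of each other and of $(Z_i,Z_j)$. The exponents $\phi_l$ and weights $w_{kl}$ are nonnegative, and $\sum_k w_{kl}=1$. The set of kernels covering site $l$ is $\mathcal C_l=\{k:w_{kl}>0\}$.

The increasing link $g$ gives Pareto margins, $\Pr(W_l>y)=(1+y-\delta)^{-1}$ for $y\ge\delta$. Write $W_\wedge$ and $W_\vee$ for the minimum and maximum of $W_i$ and $W_j$. Of the hidden regular variation assumed by SZRS, we need only the consequence

$$\Pr(W_\wedge>y)=y^{-1/\eta_W+o(1)}\quad(y\to\infty),\qquad 0<\eta_W<1.\tag{3}$$

By the *Gaussian case* we mean that $(Z_i,Z_j)$ is standard bivariate normal with correlation $\rho\in[0,1)$. Then (3) holds with $\eta_W=(1+\rho)/2$ (Ledford and Tawn 1996). SZRS assume $\eta_W\in(1/2,1)$, which likewise excludes negative correlation.

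Put $a_l=\phi_l/\alpha$ and $m_l=\max(1,a_l)$. We label the sites so that $a_i\le a_j$, and abbreviate

$$a=\phi_i/\alpha,\qquad b=\phi_j/\alpha.$$

### 2.2 Univariate distribution of the dependence model

To bound $\eta_{ij}$, we need only the growth exponents of the marginal quantiles. All proofs are in Appendix A.

**Proposition 1.** *As $t\to\infty$, $x_l(t)=t^{m_l+o(1)}$.*

### 2.3 Joint distribution of the dependence model

Define

$$c=\frac1{1+\rho}=\frac1{2\eta_W}\ \text{ in the Gaussian case},\qquad c=\frac1{1+\eta_W}\ \text{ otherwise}.$$

In both cases $1/2<c\le1$. The next proposition turns a choice of two numbers into a bound on $\eta_{ij}$.

**Proposition 2.** *Let $s_i,s_j\in[0,c]$. Suppose either that $as_i+bs_j\le1$, or that $\mathcal C_i\cap\mathcal C_j=\emptyset$ and $\max(as_i,bs_j)\le1$. Then*

$$1/\eta_{ij}\ge m_is_i+m_js_j.$$

For the main theorem, let

$$v_{kl}=\frac{(w_{kl}\gamma_k)^\alpha}{\sum_{k'}(w_{k'l}\gamma_{k'})^\alpha},\qquad v_{k,\wedge}=\min(v_{ki},v_{kj}),\qquad U_l=\frac{W_l^{1/a_l}}{\mathbb E(W_l^{1/a_l})}\quad(a_l>1).$$

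**Theorem 3.** *Consider model (2) under assumption (3).*

**(a)** *Suppose that $\mathcal C_i\cap\mathcal C_j\ne\emptyset$.*

*(i) If $a>1$, the pair is AD, with $\eta_{ij}=1$ and*

$$\chi_{ij}=\sum_{k=1}^K\mathbb E\min(v_{ki}U_i,\,v_{kj}U_j).\tag{4}$$

*Moreover,*

$$\chi_{ij}\ge\mathbb E\{\min(U_i,U_j)\}\sum_{k=1}^K v_{k,\wedge},\tag{5}$$

*with equality if and only if $v_{ki}=v_{kj}$ for every $k\in\mathcal C_i\cap\mathcal C_j$.*

*(ii) If $b<1$, the pair is AI, and $\max(\eta_W,a)\le\eta_{ij}\le\max(\eta_W,b)$.*

*(iii) If $a<1<b$, the pair is AI. In the Gaussian case,*

$$\min\Big\{1+\frac{1-a}{2\eta_W},\ \frac{1+b}{2\eta_W}\Big\}\le\frac1{\eta_{ij}}\le2-a.$$

**(b)** *Suppose that $\mathcal C_i\cap\mathcal C_j=\emptyset$. Then the pair is AI. In the Gaussian case with $\rho=0$, $X_i$ and $X_j$ are independent.*

*(i) If $a>1$, then $\max(1/2,\eta_W/b)\le\eta_{ij}\le\max(1/2,1/a)$.*

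*(ii) If $b<1$, then $\eta_W\le\eta_{ij}\le\max(\eta_W,b)$.*

*(iii) If $a<1<b$, then in the Gaussian case*

$$\min\Big\{1+\frac1{1+\rho},\ \frac{1+b}{1+\rho}\Big\}\le\frac1{\eta_{ij}}\le2.$$

**Remark 1.** Resolving the maxima and minima gives exactly the lists of intervals in Theorem 3 of SZRS. In the two parts (ii), the subcases record the position of $\eta_W$ relative to $a$ and $b$. In (b)(i), they are $a>2$, $a<2<b/\eta_W$, and $b/\eta_W<2$. The first entry attains the minimum in (a)(iii) when $\eta_W\le(a+b)/2$, and in (b)(iii) when $2\eta_W\le b$.

**Remark 2.** SZRS state (5) as an equality for all weights, and that formula reappears in Corollary 3 of Shi, Zhang and Shaby (2026). Their derivation treats the minimum and maximum of the two normalized scales as tail equivalent. By (10) below, the respective tail constants are $\sum_kv_{k,\wedge}$ and $2-\sum_kv_{k,\wedge}$. Part (a)(i) proves their formula in every case in which it is true, and the conclusion that the pair is AD is unaffected.

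**Remark 3.** SZRS use Gaussianity implicitly when they infer independence from $\rho=0$, when they state (b)(iii) in terms of $\rho$, and when they prove (a)(iii). We assume it only in those places. Example 2 shows that it cannot be dropped from (a)(iii).

### 2.4 Examples

**Example 1** (Unequal weights). Take $K=2$ and $\gamma_1=\gamma_2$, with weights $(1,0)$ at site $i$ and $(1/2,1/2)$ at site $j$. Then $\chi_{ij}=\mathbb E\min(U_i,U_j/2)$, and (5) is strict for all $1<a\le b$ and all $\rho\in[0,1)$. To see the size of the gap, let $a=b=2$, $\delta=1$ and $\rho=0$. Then

$$\chi_{ij}=\int_0^\infty\min\Big(1,\frac1{4x^2}\Big)\min\Big(1,\frac1{16x^2}\Big)\,dx=\frac5{12},$$

whereas the right side of (5) is $1/3$.

**Example 2** (A non-Gaussian latent pair). Let $\delta=1$, let $P_1,P_2$ be independent standard Pareto variables, and put $W_i=P_1$ and $W_j=\min(P_1,P_2)^2$. For $x,y\ge1$,

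$$\Pr(W_i>x,W_j>y)=\frac1{\max(x,\sqrt y)\,\sqrt y}.$$

The margins are standard Pareto, and hidden regular variation holds with $\eta_W=2/3$. Take $a=1/10$ and $b=6/5$. By Proposition 1,

$$p(t)\ge\Pr(R_i>1,R_j>1)\Pr(W_i>x_i,W_j>x_j)=t^{-8/5+o(1)}.$$

Hence $1/\eta_{ij}\le8/5$, which is below the lower endpoint $33/20$ in (a)(iii).

## 3 Discussion

The classification of SZRS and all their bounds on $\eta_{ij}$ follow from Markov's inequality and the elementary lower bound (9) below. Like the original proof, ours bounds the decay exponent in the AI regimes and does not identify a slowly varying factor.

In the Gaussian case, the same argument narrows three of the intervals. In (b)(ii), inequality (8) below reads $1/\eta_{ij}\ge1/\eta_W$, so $\eta_{ij}=\eta_W$ throughout that regime. In (b)(i), it gives $\eta_{ij}=1/2$ as soon as $a\ge1+\rho$. In (a)(ii) with $b>0$, taking $s_i=s_j=\min\{c,1/(a+b)\}$ in Proposition 2 gives $\eta_{ij}\le\max\{\eta_W,(a+b)/2\}$.

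## Appendix A: Technical proofs

Throughout, $C$ denotes a positive finite constant that may change between occurrences.

### A.1 Properties of the stable distribution

We use two textbook facts (Nolan 2020, Chapter 1). A $\text{Stable}(\alpha,1,\gamma,\delta)$ variable has survival function asymptotic to $2C_\alpha\gamma^\alpha x^{-\alpha}$, where $C_\alpha>0$ depends only on $\alpha$. Also, $R_l$ is $\text{Stable}(\alpha,1,\bar\gamma_l,\delta)$ with $\bar\gamma_l^\alpha=\sum_k(w_{kl}\gamma_k)^\alpha$.

Put $Y_k=S_k^\alpha/(2C_\alpha\gamma_k^\alpha)$ and $T_l=R_l^\alpha/(2C_\alpha\bar\gamma_l^\alpha)$. These facts and the inequality $R_l\ge w_{kl}S_k$ give

$$\Pr(Y_k>y)\sim\Pr(T_l>y)\sim1/y,\qquad T_l\ge v_{kl}Y_k.\tag{6}$$

Multiplying $X_l$ by a positive constant affects none of our statements, so from now on

$$X_l=T_l^{a_l}W_l.$$

By integrating the tails, $T_l$ and $W_l$ have finite moments of every order in $[0,1)$, and $W_\wedge$ has finite moments of every order in $[0,1/\eta_W)$.

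### A.2 Proof of Proposition 1

For $0<s<1/m_l$, we have $\mathbb E(X_l^s)=\mathbb E(T_l^{a_ls})\,\mathbb E(W_l^s)<\infty$. Markov's inequality gives $\Pr(X_l>x)\le x^{-1/m_l+o(1)}$. The reverse inequality comes from the event $\{T_l>1,W_l>x\}$ if $a_l\le1$, and from $\{T_l>x^{1/a_l},W_l>1\}$ if $a_l>1$. Now put $x=x_l(t)$. ∎

### A.3 Proof of Proposition 2

Replacing $(s_i,s_j)$ by $\theta(s_i,s_j)$ and letting $\theta\uparrow1$, we may assume that the upper bounds in the hypotheses are strict. Markov's inequality for $X_i^{s_i}X_j^{s_j}$ gives

$$p(t)\le x_i^{-s_i}x_j^{-s_j}\;\mathbb E(T_i^{as_i}T_j^{bs_j})\;\mathbb E(W_i^{s_i}W_j^{s_j}).\tag{7}$$

By Proposition 1, it suffices to show that both expectations are finite.

Under the first hypothesis, the first expectation is at most $\mathbb E\{\max(T_i,T_j)^{as_i+bs_j}\}<\infty$. Under the second, $T_i$ and $T_j$ are independent, so it is a product of two finite moments.

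The second expectation is at most $\mathbb E\{(1+W_\vee)^s(1+W_\wedge)^s\}$, where $s=\max(s_i,s_j)<c$. If $c=1/(1+\eta_W)$, apply Hölder's inequality with exponents $1+\eta_W$ and $1+1/\eta_W$. The resulting moments have orders $s/c<1$ and $s/(c\eta_W)<1/\eta_W$, so they are finite.

In the Gaussian case, fix $s'\in(s,c)$. Since $1+W_l=\delta+1/\{1-\Phi(Z_l)\}$ and $-\log\{1-\Phi(z)\}\sim z^2/2$ as $z\to\infty$, we have $(1+W_l)^s\le C\exp(s'Z_l^2/2)$. The largest eigenvalue of the correlation matrix is $1+\rho=1/c$, so the density of $(Z_i,Z_j)$ is at most $C\exp\{-c(z_i^2+z_j^2)/2\}$. As $s'<c$, the expectation is finite. ∎

### A.4 Proof of Theorem 3

The independence assertion in (b) holds because $R_i,R_j,Z_i,Z_j$ are then mutually independent.

**Step 1: lower bounds on $1/\eta_{ij}$.** In (a)(ii) and (b)(ii), both quantiles are $t^{1+o(1)}$, and

$$\min(X_i,X_j)\le\max(1,T_i,T_j)^b\,W_\wedge.$$

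The two factors on the right are independent, so their product has finite moments of all positive orders below $1/\max(\eta_W,b)$. Markov's inequality gives $1/\eta_{ij}\ge1/\max(\eta_W,b)$.

In (a)(iii), Proposition 2 with $s_i=c$ and $s_j=\min\{c,(1-ac)/b\}$ gives

$$1/\eta_{ij}\ge\min\{(1+b)c,\ 1+(1-a)c\}.$$

In (b), for any $a$ and $b$, Proposition 2 with $s_l=\min(c,1/m_l)$ gives

$$1/\eta_{ij}\ge\min(m_ic,1)+\min(m_jc,1).\tag{8}$$

The right side is at least $\min(a,2)$ in (b)(i), and equals $c+\min(bc,1)$ in (b)(iii).

These are the stated bounds. Each exceeds $1$, since $\eta_W<1$ and $c>1/2$. This proves every assertion of asymptotic independence.

**Step 2: upper bounds on $1/\eta_{ij}$.** For any $y_i,y_j\ge1$, independence gives

$$p(t)\ge\Pr(T_i>y_i,\,T_j>y_j)\;\Pr(W_i>x_iy_i^{-a},\,W_j>x_jy_j^{-b}).\tag{9}$$

If the sites share a kernel $k$, then by (6) the first factor is at least

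$$\Pr\{v_{k,\wedge}Y_k>\max(y_i,y_j)\}\ge C/\max(y_i,y_j).$$

If they share none, it is at least $C/(y_iy_j)$ by independence.

For the second factor we use (3), which also shows that $\Pr(W_i>1,W_j>1)>0$. In the Gaussian case we have, in addition,

$$\Pr(W_i>x,W_j>1)\ge\tfrac12\Pr(W_i>x),\qquad x\ge1+\delta.$$

Indeed, $g(0)=1+\delta$, so $W_i>x$ implies $Z_i>0$. The event $Z_j>\rho Z_i$ is independent of $Z_i$ and has probability $1/2$, and together with $Z_i>0$ it forces $W_j>1$.

Each row below gives a choice of $(y_i,y_j)$. By these estimates and Proposition 1, the two factors in (9) are then at least $t^{-r_1+o(1)}$ and $t^{-r_2+o(1)}$, so $1/\eta_{ij}\le r_1+r_2$.

| Case | $(y_i,y_j)$ | $r_1$ | $r_2$ |
|---|---|---|---|
| every case | $(1,\ 1)$ | $0$ | $m_j/\eta_W$ |
| (a)(ii), $a>0$ | $(x_i^{1/a},\ x_j^{1/b})$ | $1/a$ | $0$ |
| (b)(i) | $(x_i^{1/a},\ x_j^{1/b})$ | $2$ | $0$ |
| (a)(iii), Gaussian | $(t,\ x_j^{1/b})$ | $1$ | $1-a$ |
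| (b)(iii), Gaussian | $(1,\ x_j^{1/b})$ | $1$ | $1$ |

The first row gives $\eta_{ij}\ge\eta_W$ in both parts (ii), and $\eta_{ij}\ge\eta_W/b$ in (b)(i). The other rows give the four remaining endpoints.

**Step 3: case (a)(i).** Fix $u_i,u_j>0$ and let $B_{kl}=\{u_lv_{kl}Y_k>t\}$. Two such events with different $k$ are independent, so their intersection has probability $O(t^{-2})$. Since $\sum_kv_{kl}=1$, (6) shows that $\bigcup_kB_{kl}$ has probability $u_l/t+o(1/t)$. So does the event $\{u_lT_l>t\}$, which contains it. The two events therefore differ by a set of probability $o(1/t)$, and

$$t\Pr(u_iT_i>t,\,u_jT_j>t)=t\sum_k\Pr(B_{ki}\cap B_{kj})+o(1)\longrightarrow\sum_k\min(v_{ki}u_i,v_{kj}u_j).\tag{10}$$

By (6), $t\Pr(uT_l>t)\le Cu$ for all $t,u>0$, and $\mathbb E(U_l)=1$. Conditioning on $(U_i,U_j)$ and using dominated convergence, we obtain

$$t\Pr(U_lT_l>t)\to1,\qquad t\Pr(U_iT_i>t,\,U_jT_j>t)\to\sum_k\mathbb E\min(v_{ki}U_i,v_{kj}U_j).$$

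The variable $U_lT_l$ is a strictly increasing function of $X_l$. By the first limit, for any $\epsilon\in(0,1)$ its $(1-1/t)$-quantile eventually lies between $(1-\epsilon)t$ and $(1+\epsilon)t$. Applying the second limit at these two levels and letting $\epsilon\downarrow0$ proves (4).

The pointwise inequality $\min(v_{ki}U_i,v_{kj}U_j)\ge v_{k,\wedge}\min(U_i,U_j)$ gives (5). Hence $\chi_{ij}>0$ and $\eta_{ij}=1$.

This pointwise inequality is an equality if $v_{k,\wedge}=0$ or $v_{ki}=v_{kj}$. It is strict on $\{U_i>U_j\}$ if $0<v_{ki}<v_{kj}$, and on $\{U_j>U_i\}$ if $0<v_{kj}<v_{ki}$. As $\mathbb E(U_i)=\mathbb E(U_j)$, both events have positive probability unless $U_i=U_j$ almost surely. That would make $W_j$ an increasing function of $W_i$ with the same law, so that $W_i=W_j$ almost surely, contradicting $\eta_W<1$. This proves the criterion for equality in (5). ∎
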